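# Conservative Optimism with Scouts: The Instance-Wise Price of Baseline Protection in Offline-to-Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline-to-online bandit learner is often required to earn, at all times, a fraction $1-\alpha$ of the mean reward $\mu_0$ of the offline lower-confidence-bound (LCB) arm. The COPB algorithm meets this requirement with hybrid UCB regret plus an overhead $\widetilde O(K/(\alpha\mu_0))$. This overhead is optimal in the worst case, but we show that on a given instance it can be too large by a factor of nearly $K$.

We give a horizon-free algorithm with the same protection and the same UCB term. Its overhead is $\widetilde O(\Delta_0\tau^\star)$, where $\Delta_0$ is the gap of the baseline and $\tau^\star$ is an explicit function of the instance. This overhead bound never exceeds that of COPB by more than a constant factor. It is also $\widetilde O(1/(p\alpha\mu_0))$ whenever a fraction $p$ of the arms, or of the offline samples, closes a quarter of the baseline gap.

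We prove a lower bound that matches up to logarithmic factors. It applies, up to relabeling, to every Gaussian instance with means in $[1/4,1]$ on which LCB finds a best logged arm.

## 1 Introduction

Offline data give a bandit learner a reasonable decision before its first online round. Keeping that decision is safe but may cause linear regret, while optimistic exploration may lose heavily at the start. COPB (Anonymous, 2027) balances the two with the cumulative budget of Wu et al. (2016). It plays the hybrid UCB arm when the budget allows and the offline LCB arm otherwise.

The price is an additive overhead of order $1/\alpha$ for every poorly covered arm. Worst-case lower bounds show that this is sometimes necessary (Wu et al., 2016; Yang et al., 2022). They leave open the question studied here: *what does baseline protection cost on a given instance?*

UCB examines all uncertain arms in parallel, so COPB must pay for all of them from its slack of $\alpha\mu_0$ per round. A learner can instead use the slack to find one arm that beats the baseline, and let that arm pay for the remaining exploration. Our algorithm, Conservative Optimism with Scouts and Reinvestment (COSR), does this without knowing how many such arms exist or how good they are.

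| Alternatives to the baseline | COPB | COSR | Lower bound |
|---|---|---|---|
| one better, the rest worse | $K/\alpha$ | $K/\alpha$ | $K/\alpha$ |
| one better, the rest tied with the baseline | $K/\alpha$ | $\sqrt K/\alpha$ | $\sqrt K/\alpha$ |
| $m\le K/2$ better, the rest worse | $K/\alpha$ | $K/(m\alpha)$ | $K/(m\alpha)$ |
| one much better, half slightly better, the rest worse | $K/\alpha$ | $1/\alpha$ | $1/\alpha$ |

*Table 1: Regret up to logarithmic factors, for constant gaps, $\alpha\le1/K$ and $T\ge K/\alpha$. Section 5 gives the instances.*

Our contributions are as follows.

- We keep the baseline guarantee of COPB and strengthen both of its regret bounds (Theorems 1–3). A sum over all arms is replaced by the time $\tau^\star$ needed to finance a search for better arms.
- We prove a matching instance-wise lower bound (Theorem 4). It holds even for learners that know the list of means and lack only their assignment to the unlogged arms.
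- We show that COPB itself pays the larger price, so the gain requires a new algorithm (Proposition 1).

**Organization.** Section 2 gives the setup, Section 3 the algorithm, Section 4 the guarantees and Section 5 examples. Section 6 concludes. Related work and the proofs of the theorems are in Section 7.

## 2 Problem Setup

### 2.1 Notation

Let $(x)_+=\max\{x,0\}$ and $[K]=\{1,\dots,K\}$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants, and $\widetilde O$ also hides logarithms.

### 2.2 Offline-to-Online Bandits

We use the model of Anonymous (2027). There are $K\ge2$ arms with independent 1-sub-Gaussian rewards and means $\mu_j\in[0,1]$. Let $i^\star$ be an optimal arm, $\mu^\star$ its mean, and $\Delta_j=\mu^\star-\mu_j$. Arm $j$ has a fixed number $N_j$ of offline samples and is *logged* if $N_j\ge1$. We assume $N=\sum_jN_j\ge1$.

In round $t$ the learner plays $a_t$ and observes $r_t$. Its pseudo-regret is $R_T=\sum_{t\le T}\Delta_{a_t}$. Let $n_j(t)$ and $\widehat\mu_j(t)$ be the number and the average of all offline and online samples of arm $j$ before round $t$.

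Fix $\alpha,\delta\in(0,1)$. As in COPB, the baseline $i_0$ is a logged arm maximizing $\widehat\mu_j(1)-\sqrt{2\log(4K/\delta)/N_j}$. Its mean $\mu_0$ is unknown and assumed positive. Write
$$\Delta_0=\mu^\star-\mu_0,\qquad \varepsilon=\alpha\mu_0,\qquad \gamma=\Delta_0+\varepsilon,$$
$$\ell_t=\log\frac{20K\log_2^2(2t)}{\delta},\qquad \ell=\ell_T,\qquad J=28\sqrt\ell .$$
The bounds for COPB are built from the quantities
$$\phi_j(d)=\Big(\frac{J^2}{d}-N_jd\Big)_+,\qquad B=\sum_{j=1}^K\phi_j\big(\max\{\gamma,\Delta_j\}\big).$$

### 2.3 The Financing Time

The *gain* of arm $j$ is $g_j=\mu_j-\mu_0$, and its *deficit* is $d_j=(-g_j)_+$. Group the arms other than $i_0$ into *classes* by coverage. The unlogged arms form one class, and each nonempty set $\{j\ne i_0:2^c\le N_j<2^{c+1}\}$, $c=0,1,\dots$, forms another.

Consider an arm $i$ with $g_i>0$. Let $\mathcal C(i)$ be its class and $\underline N_i$ the smallest offline count in that class. Let $m_i$ be the number of arms $j\in\mathcal C(i)$ with $g_j\ge g_i$. Define
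$$f_{ij}=\frac{\mathbf 1\{\underline N_i(g_i+d_j)^2\le J^2\}}{(g_i+d_j)^2},\qquad S_i=\frac1{m_i}\sum_{j\in\mathcal C(i)}f_{ij},\qquad D_i=\frac1{m_i}\sum_{j\in\mathcal C(i)}d_jf_{ij}.$$
The *financing time* is
$$\boxed{\tau^\star=\sup_{\varepsilon\le x\le\Delta_0/4}\tau(x),\qquad \tau(x)=\min_{i:\,g_i\ge x}\Big\{S_i+\frac{D_i+\sqrt{S_i}}{x}\Big\},}$$
with $\tau^\star=0$ if $\varepsilon>\Delta_0/4$.

To interpret this, imagine testing random members of $\mathcal C(i)$ until one is found that is as good as $i$. The search takes about $S_i$ pulls and loses about $D_i$ against the baseline. The learner knows this loss only to within about $\sqrt{S_i}$, which it must also hold in reserve. So $\tau(x)$ is the time that a learner with income $x$ per round needs to find an arm with gain at least $x$. The financing time is the slowest such step.

## 3 Conservative Optimism with Scouts and Reinvestment

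**Confidence bounds.** Start with $[L_j,U_j]=[0,1]$. At the beginning of round $t$, for each arm with $n_j(t)\ge1$, set
$$L_j\leftarrow\max\Big\{L_j,\ \widehat\mu_j(t)-2\sqrt{\ell_t/n_j(t)}\Big\},\qquad U_j\leftarrow\min\Big\{U_j,\ \widehat\mu_j(t)+2\sqrt{\ell_t/n_j(t)}\Big\}.$$
Denote the results by $L_j(t)$ and $U_j(t)$, and let $W_j(t)=U_j(t)-L_j(t)$. The subscript $0$ stands for $i_0$.

**Scouts.** Draw independent uniform variables $u_j\in[0,1]$. For each class $\mathcal C$ and each integer $0\le k\le\log_2|\mathcal C|$, the set
$$\{i_0\}\cup\{j\in\mathcal C:u_j\le2^{-k}\}$$
is a *scout*. The number $M$ of scouts is at most $\min\{K-1,\ \log_2(4N)\log_2(2K)\}$.

**Accounts.** There is a main account with share $q=1/2$, and each scout has an account with share $q=1/(2M)$. The algorithm also keeps a nondecreasing surplus $V$, whose value before round $t$ is $V_t$.

Suppose that before round $t$ an account has been charged for a set $\mathcal T$ of $n$ rounds. Its certified reward is
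$$Y=\max\Big\{\sum_{s\in\mathcal T}L_{a_s}(s),\ \sum_{s\in\mathcal T}r_s-2\sqrt{n\ell_t}\Big\}.$$
The account *admits* arm $j$ if
$$(n+1)U_0(t)-Y-L_j(t)\le q\big(\alpha tU_0(t)+V_t\big).\tag{1}$$

> **Algorithm 1: COSR**
>
> **Require:** $\alpha$, $\delta$, offline data. Compute $i_0$, draw the scouts, and set $V=0$.
>
> In each round $t$, let $A_t\in\arg\max_jU_j(t)$.
>
> 1. If $U_{A_t}(t)\le U_0(t)+W_0(t)$, play $i_0$.
> 2. Otherwise, if the main account admits $A_t$, play $A_t$ and charge the round to that account.
> 3. Otherwise the round is a *fallback round*. Successive fallback rounds rotate through three steps, which together form a *cycle*.
>    - **(a) Measure.** Play $i_0$.
>    - **(b) Reinvest.** Let $j\in\arg\max_iL_i(t)$. If $L_j(t)>U_0(t)$, play $j$ and add $L_j(t)-U_0(t)$ to $V$. If not, play $i_0$.
>    - **(c) Scout.** The next scout in cyclic order proposes its member $j$ with the largest $U_j(t)$. If its account admits $j$, play $j$ and charge that account. If not, play $i_0$.

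Steps 1 and 2 are close to COPB. The main difference is in step 3, where COPB only plays the baseline and waits for its budget to grow. COSR uses these rounds to search small random sets and to collect income from the best arm found so far. Separate accounts prevent an expensive search from using up the budget of a cheap one.

**Remark 1 (Unknown horizon).** COSR never uses $T$, so no doubling schedule is needed.

## 4 Regret Analysis

Theorems 1–3 hold on one event of probability at least $1-\delta$, simultaneously for all $T\ge1$. Put $\Lambda=M\ell^2\log(2/\varepsilon)$, which is a product of logarithms.

**Theorem 1 (LCB baseline guarantee).** *COSR satisfies*
$$\boxed{R_T\le(\Delta_0+\alpha\mu_0)T.}$$

**Theorem 2 (Gap-dependent regret).** *COSR satisfies*
$$\boxed{R_T\lesssim\sum_{j:\Delta_j>0}\Big(\frac{J^2}{\Delta_j}-N_j\Delta_j\Big)_++\frac{\Delta_0}{\gamma}B+\Delta_0\min\Big\{\Lambda\tau^\star,\ \frac{B}{\alpha\mu_0}\Big\}+\Delta_0.}$$

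**Theorem 3 (Gap-independent regret).** *Let $\lambda$ solve $\sum_j(\lambda-N_j)_+=T$. Let $\mathcal G=\{j:g_j\ge\Delta_0/4\}$ and $p=\max\{|\mathcal G|/K,\ \sum_{j\in\mathcal G}N_j/N\}$. COSR satisfies*
$$\boxed{R_T\lesssim J\sum_{j=1}^K\big(\sqrt\lambda-\sqrt{N_j}\big)_++\frac1{\alpha\mu_0}\min\Big\{\frac\Lambda p,\ \Delta_0B\Big\}+\Delta_0.}$$
*Moreover, $1/p\le\min\{K,N/N_{i^\star}\}$ and $\Delta_0B\le KJ^2$.*

For the lower bound, fix the offline counts and $T$. Call an algorithm *protected* if, on every unit-variance Gaussian instance with means in $[0,1]$, with probability at least $1-\delta$ it has $R_t\le(\Delta_0+\alpha\mu_0)t$ for all $t\le T$.

**Theorem 4 (Instance-wise lower bound).** *Let $\delta\le1/16$. Take any unit-variance Gaussian instance with means in $[1/4,1]$ on which the LCB rule returns a best logged arm with probability at least $1-\delta$. Compute $\Delta_0$ and $\tau^\star$ with such an arm as the baseline. For every protected algorithm there is a permutation of the means of the unlogged arms under which, with probability at least $1/2$,*
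$$\boxed{R_T\gtrsim\Delta_0\min\Big\{T,\ \frac{\tau^\star}{\log^5(K/\alpha)}\Big\}.}$$

These permutations do not change $\Delta_0$ or $\tau^\star$. The condition on LCB always holds if only one arm is logged, which is the conservative bandit problem of Wu et al. (2016). It also holds if all logged arms have the same mean, as in the main experiments of Anonymous (2027), or if there are enough data to rank them.

**Overall intuition.** The first term of Theorem 2 is the regret of hybrid UCB. The second is at most the first plus $J^2/\gamma$ per optimal arm, and it stays bounded as $\alpha\to0$. The third term is the price of protection. Under the conditions of Theorem 4, it cannot be improved on any instance beyond logarithmic factors.

**Role of $\alpha$.** Fix an instance with $\Delta_0>0$ and let $\alpha\to0$. Then
$$\alpha\mu_0\tau^\star\to\min_{i:\,g_i>0}\big(D_i+\sqrt{S_i}\big).$$
So the coefficient of $1/\alpha$ is governed by the cheapest improvement on the baseline. The arm that provides it need not be close to optimal.

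**Benefit of offline data.** Offline samples remove arms from $S_i$ and $D_i$ through the indicator in $f_{ij}$. They also help in a way that the bounds for COPB do not capture. Let $C^\star=N/N_{i^\star}$ be the single-policy concentrability coefficient (Rashidinejad et al., 2021). Theorem 3 bounds the overhead by $\widetilde O(C^\star/(\alpha\mu_0))$, however many arms are unlogged. COSR does not need to know $C^\star$.

**Comparison with Anonymous (2027).** Theorem 1 is the baseline guarantee of COPB. Its two regret bounds also follow from ours. Its confidence factor $c\sqrt{\log(4K(T+1)/\delta)}$ is at least $2J$ for large $c$, and
$$\phi_j(\gamma)\le\gamma\big(2J/\gamma-\sqrt{N_j}\big)_+^2 .$$
Summing over $j$ shows that $\Delta_0B/(\alpha\mu_0)$ is at most the overhead in its Theorem 3. In its Theorem 2, the terms satisfy $B^\star\ge\phi_{i^\star}(\gamma)$ and $B_i\ge\phi_i(\Delta_i)$. Hence $B\le B^\star+\sum_iB_i$ when the optimal arm is unique.

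**Relation to Wu et al. (2016) and Yang et al. (2022).** The gap-dependent overhead of Wu et al. has one term for each arm. Yang et al. show that the minimax overhead is $K\Delta_0/(\varepsilon\gamma)$, up to logarithms. For $\varepsilon\le\Delta_0/4$, this is the order of $\Delta_0\tau^\star$ when one unlogged arm has gain $\Delta_0$ and the other $K-2$ have deficit $\Delta_0$. Theorems 2 and 4 determine the overhead for the other configurations of means as well.

## 5 Examples

We first show that the larger overhead of COPB is real.

**Proposition 1.** *Suppose that only one arm is logged and that rewards lie in $[0,1]$. On every such instance, COPB has*
$$R_T\ge(1-\alpha)\Delta_0\min\{T,\lfloor(K-1)/\alpha\rfloor\}.$$

*Proof.* An unsampled arm has an infinite confidence radius in COPB. So the first $K-1$ accepted recommendations are distinct unlogged arms. An arm with at most one sample has radius greater than $1$, and therefore lower bound $0$.

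If the $k$-th acceptance, $k\le K-1$, occurs in round $t$, the budget of COPB in that round equals $(\alpha t-k)U_{i_0}(t)$. This forces $t\ge k/\alpha$. Hence for $t\le(K-1)/\alpha$, at least $(1-\alpha)t$ of the first $t$ rounds play the baseline. ∎

For Table 1, take $K\ge8$, $\alpha\le1/K$, and a single logged arm with mean $1/2$. In every row $\Delta_0=1/4$.

1. One arm has gain $1/4$ and the rest have gain $-1/4$. Then $S_{i^\star}\asymp D_{i^\star}\asymp K$, so $\tau^\star\asymp K/\alpha$.
2. One arm has gain $1/4$ and the rest have gain $0$. Then $S_{i^\star}\asymp K$ and $D_{i^\star}=0$, so $\tau^\star\asymp\sqrt K/\alpha$.
3. There are $m$ arms with gain $1/4$ and the rest have gain $-1/4$. Then $\tau^\star\asymp K/(m\alpha)$.
4. One arm has gain $1/4$, half have gain $1/100$, and the rest have gain $-1/4$. Then $\tau(x)\asymp1/x$ for $x\le1/100$ and $\tau(x)\asymp K$ for larger $x$. So $\tau^\star\asymp1/\alpha$.

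The COPB column uses Bernoulli rewards and the lower-bound column uses Gaussian rewards. Theorem 2 covers both.

In the last example, take Bernoulli rewards, $\alpha=1/K$ and $T=K^2$. COPB then has regret $\Omega(T)$, while COSR has regret $\widetilde O(\sqrt T)$ with the same baseline guarantee.

## 6 Conclusion

The cost of protecting an offline baseline depends on how quickly a learner can finance the discovery of better arms. COSR attains the resulting bound and keeps the guarantees of COPB.

Two gaps remain. The upper and lower bounds differ by logarithmic factors. Also, when logged arms improve on the baseline, our upper bounds still hold but we do not prove that they are optimal.

## 7 Appendix

### 7.1 Related Work

**Offline-to-online bandits.** Hybrid UCB and its analysis are due to Shivaswamy and Joachims (2012) and Cheung and Lyu (2024). Sentenac et al. (2025) protect the value of the logging policy, with an overhead proportional to $K$. Chandak et al. (2026) extend that approach to linear bandits.

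**Conservative bandits.** The test (1) adapts the unknown-baseline budget of Wu et al. (2016). They also suggest falling back to the arm with the best lower bound, and remark that this alone improves their algorithm by at most a constant factor. Garcelon et al. (2020) certify past rewards by a single martingale bound, as in the second term of $Y$. Du et al. (2021) obtain a horizon-independent overhead under a sample-path constraint. Cheng (2026) gives tighter safety certificates for uncertain baselines. To our knowledge, none of these works gives matching instance-wise bounds on the overhead.

**Many good arms.** Running UCB on random subsets of geometrically growing size comes from Katz-Samuels and Jamieson (2020); see also Zhu and Nowak (2020). Our $S_i$ is a version of the sample complexities studied in the former work. Lower bounds by random relabeling and swapping two arms appear in Simchowitz et al. (2017). The additional difficulty here is that the search has a budget of losses, which the search itself can replenish.

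### 7.2 Preliminary Lemmas

**Lemma 1.** *With probability at least $1-\delta$, the following hold for all $t$ and $T$.*

*(i) $L_j(t)\le\mu_j\le U_j(t)$ for all $j$.*

*(ii) Every account satisfies $|\sum_{s\in\mathcal T}(r_s-\mu_{a_s})|\le2\sqrt{n\ell_t}$.*

*(iii) Every arm $i$ with $g_i>0$ has $S_i\ge g_i^{-2}$. Moreover, some scout $\mathcal S$ of the class $\mathcal C(i)$ contains an arm with gain at least $g_i$ and satisfies*
$$\sum_{j\in\mathcal S\setminus\{i_0\}}f_{ij}\le6\ell S_i,\qquad\sum_{j\in\mathcal S\setminus\{i_0\}}d_jf_{ij}\le4\ell\big(D_i+\sqrt{S_i}\big).$$

*Proof.* A martingale $X_n$ with $X_0=0$ and conditionally 1-sub-Gaussian increments obeys the maximal inequality
$$\mathbb P\Big(\max_{n\le m}X_n\ge z\Big)\le e^{-z^2/(2m)}.\tag{2}$$
Fix an integer $n_0\ge1$. Apply (2) to $\pm X$ with $m=2^{k+1}n_0$ for each $k\ge0$. Except with probability $\sum_k2e^{-\ell_{2^k}}=\pi^2\delta/(60K)$, we get
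$$|X_n|\le2\sqrt{n\ell_{2^k}}\quad\text{whenever }2^kn_0\le n<2^{k+1}n_0 .$$
Use this for the centered samples of each arm, with $n_0=\max\{N_j,1\}$, and for those of each account, with $n_0=1$. In round $t$ we have $n\le tn_0$, so $2^k\le t$. There are at most $2K$ sequences. Thus (i) and (ii) hold except with probability at most $\delta/3$.

For (iii), let $\beta=\sqrt{2\log(4K/\delta)}$. Except with probability $\delta/2$, all logged arms have $|\widehat\mu_j(1)-\mu_j|\le\beta/\sqrt{N_j}$. The definition of $i_0$ then gives $N_ig_i^2\le4\beta^2\le J^2$ whenever $g_i>0$. So $f_{ij}=g_i^{-2}$ for each of the $m_i$ arms with $g_j\ge g_i$, and $S_i\ge g_i^{-2}$.

Now condition on the offline data. Take the scout of $\mathcal C(i)$ whose inclusion probability $\rho$ is the smallest power of two that is at least $\min\{1,\ell_1/m_i\}$. Then $\rho\le2\ell_1/m_i$. The scout misses all $m_i$ arms with probability at most $e^{-\ell_1}$.

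For numbers $h_j\in[0,\bar h]$, Markov's inequality and the bound $e^y-1\le2y$ on $[0,1]$ give
$$\mathbb P\Big(\sum_{j\in\mathcal S\setminus\{i_0\}}h_j>2\rho\sum_{j\in\mathcal C(i)}h_j+2\ell_1\bar h\Big)\le e^{-2\ell_1}.$$
Apply this to $h_j=f_{ij}$ with $\bar h=g_i^{-2}\le S_i$, and to $h_j=d_jf_{ij}$ with $\bar h=g_i^{-1}\le\sqrt{S_i}$. This yields the two stated bounds.

As $T$ varies, the vector $(f_{ij})_j$ takes at most $K$ values. So the claims about scouts fail with probability at most $Ke^{-\ell_1}+2K^2e^{-2\ell_1}<\delta/6$. ∎

Sections 7.3–7.5 work on the event of Lemma 1. Let $\omega(n)=\min\{1,4\sqrt{\ell/n}\}$, with $\omega(0)=1$. Then $W_j(t)\le\omega(n_j(t))$ for all $t\le T$.

**Lemma 2.** *For every $d>0$ and every arm $j$,*
$$\sum_{n\ge N_j}\omega(n)\mathbf 1\{\omega(n)\ge d/4\}\le\phi_j(d)/4 .$$

*Proof.* The sum is zero unless $d\le4$ and $N_j\le\bar n:=256\ell/d^2$. In that case it is at most $\sum_{0\le n\le\bar n}\omega(n)\le8\sqrt{\ell\bar n}=128\ell/d$. Also $\phi_j(d)\ge(784-256)\ell/d$, which is more than four times as large. ∎

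### 7.3 Proof of Theorem 1

Suppose an account admits arm $j$ in round $t\le T$. Then (1) reads
$$(n+1-q\alpha t)\,U_0(t)\le Y+L_j(t)+qV_t .$$
This remains true with $\mu_0$ in place of $U_0(t)$. If the coefficient on the left is nonnegative, use $\mu_0\le U_0(t)$. Otherwise use that the right side is nonnegative.

By Lemma 1, $Y\le\sum_{s\in\mathcal T}\mu_{a_s}$ and $L_j(t)\le\mu_j$. Therefore
$$\sum_{s\in\mathcal T\cup\{t\}}(\mu_0-\mu_{a_s})\le q(\varepsilon t+V_t)\le q(\varepsilon T+V_T).$$
Apply this at the last charged round of each account. The shares sum to one, so the charged rounds together lose at most $\varepsilon T+V_T$ against the baseline.

An uncharged round either plays $i_0$ or gains at least the amount it adds to $V$. So the uncharged rounds gain at least $V_T$. Hence $\sum_{t\le T}(\mu_0-\mu_{a_t})\le\varepsilon T$. ∎

### 7.4 Proof of Theorem 2

Let $F$ be the number of fallback rounds up to $T$. We first reduce the regret to $F$ and then bound $F$.

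**Lemma 3.** *We have*
$$R_T\le\sum_{j:\Delta_j>0}\phi_j(\Delta_j)+2\Delta_0F\qquad\text{and}\qquad R_T\le2\sum_{t\le T}W_{a_t}(t)+\Delta_0F .$$

*Proof.* Always $U_{A_t}(t)\ge\mu^\star$. So steps 1 and 2 of the algorithm have $\Delta_{a_t}\le2W_{a_t}(t)$. A fallback round has $U_{a_t}(t)\ge\mu_0$, so $\Delta_{a_t}\le\Delta_0+W_{a_t}(t)$. Summing gives the second bound.

By Lemma 2, the rounds with $\Delta_{a_t}\le2W_{a_t}(t)$ contribute at most $\sum_{j:\Delta_j>0}\phi_j(\Delta_j)$. Every other round is a fallback round with $\Delta_{a_t}\le\Delta_0+\Delta_{a_t}/2$, that is, $\Delta_{a_t}\le2\Delta_0$. This gives the first bound. ∎

Let $Z_t=\varepsilon t+V_t$. The right side of (1) is at least $qZ_t$.

**Lemma 4.** *If $t\le T$ is a fallback round, then $Z_t<B$.*

*Proof.* Let $\mathcal T'$ consist of $t$ and the earlier rounds charged to the main account. Step 1 did not apply in any round $s\in\mathcal T'$. With all bounds evaluated in round $s$, we thus have $U_{A_s}>U_0+W_0\ge2U_0-\mu_0$. It follows that
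$$U_0-L_{A_s}\le W_{A_s}-\frac{U_{A_s}-\mu_0}2\le W_{A_s}-\frac{\Delta_0}2 .$$
The main account rejects $A_t$, and $U_0$ is nonincreasing in time. Hence
$$\frac{Z_t}2<\sum_{s\in\mathcal T'}\Big(W_{A_s}(s)-\frac{\Delta_0}2\Big).$$
Subtract $Z_t/4\ge\varepsilon|\mathcal T'|/4$ to obtain
$$\frac{Z_t}4<\sum_{s\in\mathcal T'}\Big(W_{A_s}(s)-\frac\gamma4\Big).$$
In each of these rounds $W_{A_s}(s)\ge\Delta_{A_s}$. So a positive summand has $W_{A_s}(s)\ge\max\{\gamma,\Delta_{A_s}\}/4$. The pairs $(A_s,n_{A_s}(s))$ are distinct, so Lemma 2 bounds the sum by $B/4$. ∎

Only cycles completed by round $T$ are considered below. Measure $Z$ at the last round of each cycle. Say that *rate $x$ is reached at cycle $c$* if every later cycle increases $Z$ by at least $x/4$. Rate $\varepsilon$ is reached at cycle $0$.

**Lemma 5.** *Let $0<x\le\Delta_0$. If rate $x/2$ is reached at cycle $c$, then rate $x$ is reached at cycle $c+O(M\ell^2\tau(x))$.*

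*Proof.* Let $i$ attain the minimum in $\tau(x)$, and put $\eta=g_i\ge x$. Take the scout $\mathcal S$ of Lemma 1(iii). Call round $t$ *early* if $\max_jL_j(t)<\mu_0+\eta/2$. Lower bounds never decrease, so the early rounds form an initial segment.

*The scout makes few pulls in early rounds.* Suppose $\mathcal S$ proposes $j$ in an early round $t$. Then $U_j(t)\ge\mu_0+\eta$ and $L_j(t)\le\min\{\mu_j,\mu_0+\eta/2\}$. So $W_j(t)\ge(\eta+d_j)/2$, which gives
$$n_j(t)\le\frac{64\ell}{(\eta+d_j)^2}.$$
For $j\ne i_0$, this shows that the indicator in $f_{ij}$ equals one. Note also that $\eta+d_j\le1$.

Consider the $n$ rounds already charged to $\mathcal S$ together with the current proposal. Each arm $j\ne i_0$ occurs among them at most $65\ell f_{ij}$ times. The baseline occurs at most $65\ell/\eta^2\le65\ell S_i$ times. Lemma 1(iii) now gives
$$n+1\lesssim\ell^2S_i,\qquad\sum_{s\in\mathcal T}(\mu_0-\mu_{a_s})\lesssim\ell^2\big(D_i+\sqrt{S_i}\big).\tag{3}$$

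*These pulls soon become affordable.* Every cycle begins with a pull of $i_0$, so $n_{i_0}(t)\ge n+1$. Hence $(n+1)W_0(t)\le4\sqrt{\ell(n+1)}$. By Lemma 1(ii), $Y\ge\sum_{s\in\mathcal T}\mu_{a_s}-4\sqrt{\ell n}$. Using (3) and $S_i\ge1$, the left side of (1) is therefore at most
$$\sum_{s\in\mathcal T}(\mu_0-\mu_{a_s})+1+8\sqrt{\ell(n+1)}\lesssim\ell^2\big(D_i+\sqrt{S_i}\big).$$
The right side of (1) is at least $Z_t/(2M)$, and $Z$ grows by at least $x/8$ per cycle after cycle $c$. So after $O(M\ell^2(D_i+\sqrt{S_i})/x)$ further cycles, every proposal of $\mathcal S$ in an early round is admitted.

*The rate increases.* The scout has one turn in every $M$ cycles. By (3), no round is early after another $O(M\ell^2S_i)$ cycles. Since $S_i\ge\eta^{-2}$, we may also assume that $256\ell/\eta^2$ cycles have passed, so that $U_0\le\mu_0+\eta/4$. From then on, every step (b) adds at least $\eta/4\ge x/4$ to $V$. ∎

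Apply Lemma 5 to $x=2\varepsilon,4\varepsilon,\dots$ for as long as $x\le\Delta_0/4$. There are at most $\log_2(1/\varepsilon)$ such values. So within $O(\Lambda\tau^\star)$ cycles we reach a rate of at least $\max\{\varepsilon,\Delta_0/8\}\ge\gamma/9$.

After $\lceil36B/\gamma\rceil$ further cycles we have $Z\ge B$, and Lemma 4 rules out any more fallback rounds. Thus $F\lesssim1+B/\gamma+\Lambda\tau^\star$. Lemma 4 also gives $F\le B/\varepsilon$ directly, and trivially $F\le T$. Combining the three bounds,
$$F\lesssim1+\min\{T,B/\gamma\}+\min\{\Lambda\tau^\star,B/\varepsilon\}.\tag{4}$$
Theorem 2 follows from (4) and the first bound of Lemma 3. ∎

### 7.5 Proof of Theorem 3

Let $H=J\sum_j(\sqrt\lambda-\sqrt{N_j})_+$, and let $k_j$ be the number of online pulls of arm $j$. Since $\omega(n)\lesssim J(\sqrt{n+1}-\sqrt n)$,
$$\sum_{t\le T}W_{a_t}(t)\lesssim J\sum_j\big(\sqrt{N_j+k_j}-\sqrt{N_j}\big)\le H .$$
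The last step holds because this concave sum, subject to $\sum_jk_j=T$, is maximized at $k_j=(\lambda-N_j)_+$. By Lemma 3, it remains to bound $\Delta_0$ times the terms of (4). We may assume $\Delta_0>0$.

*The term $\min\{T,B/\gamma\}$.* Let $k$ be the number of arms with $N_j<J^2/\gamma^2$. Then $B\le kJ^2/\gamma$, which gives $\Delta_0B\le KJ^2$ and
$$\Delta_0\min\{T,B/\gamma\}\le\min\{\gamma T,\ kJ^2/\gamma\}.$$
If $\lambda\le4J^2/\gamma^2$, then $H\ge JT/(2\sqrt\lambda)\ge\gamma T/4$. Otherwise each of the $k$ arms contributes at least $J^2/\gamma$ to $H$. In both cases the term is at most $4H$.

*The term $\tau^\star$.* Offline counts within a class differ by a factor of at most two. So some class has at least a fraction $p/2$ of its arms in $\mathcal G$; otherwise both fractions defining $p$ would be smaller than $p$.

Let $i$ be the worst arm of $\mathcal G$ in that class. Then $m_i\ge p|\mathcal C(i)|/2$, so
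$$S_i\le\frac2{pg_i^2},\qquad\sqrt{S_i}\le\frac2{pg_i},\qquad D_i\le\frac1{2pg_i}.$$
Since $g_i\ge\Delta_0/4$, arm $i$ is eligible in $\tau(x)$ for every $x\le\Delta_0/4$. Hence $\Delta_0\tau^\star\le18/(p\varepsilon)$. The stated bound on $1/p$ holds because $i^\star\in\mathcal G$. ∎

### 7.6 Proof of Theorem 4

Throughout, $\mu_0$ is the largest logged mean, so no logged arm has positive gain. We may assume $\tau^\star>0$. Call a run *safe* if $\sum_{u\le s}(\mu_0-\mu_{a_u})\le\varepsilon s$ for all $s\le T$.

We only ever change the means of unlogged arms, which does not affect the offline data. So on every instance used below, the run is safe with probability at least $1-2\delta$.

Set
$$\zeta=\frac{\varepsilon}{100K},\qquad\kappa=16\log(1/\zeta),\qquad Q=2500\kappa^2,\qquad\Lambda_0=10^5Q^2\kappa .$$
Since $\varepsilon\ge\alpha/4$, we have $\Lambda_0\lesssim\log^5(K/\alpha)$. Choose $x\in[\varepsilon,\Delta_0/4]$ with $\tau(x)\ge\tau^\star/2$, and put
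$$t=\min\{T,\lfloor\tau(x)/\Lambda_0\rfloor\},\qquad b=xt .$$
It suffices to show that $R_T\gtrsim\Delta_0\min\{T,\tau(x)/\Lambda_0\}$ with probability at least $1/2$ under a uniformly random permutation.

**Step 1: the case $b<1$.** If all unlogged means are set to $0$, pulling an unlogged arm in a round $s<1/\alpha$ makes the run unsafe. The time of the first such pull has the same law whatever the unlogged means are. So on the original instance, with probability at least $1-2\delta$,
$$R_T\ge\Delta_0\min\{T,\lceil1/\alpha\rceil-1\}\ge\Delta_0\min\{T,1/(2\alpha)\}.$$
If $b<1$, then $\min\{T,\tau(x)/\Lambda_0\}\le t+1\le2/\varepsilon\le8/\alpha$, and we are done.

From now on assume $b\ge1$. It is enough to prove $R_t\ge\Delta_0t/2$.

**Step 2: truncated counts.** Call the unlogged reward distributions *items*, and assign them to the unlogged arms by a uniformly random permutation $\sigma$. The indices $i,j$ now refer to items. Item $i$ is *good* if $g_i\ge x$. By the choice of $t$, every good item satisfies
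$$xS_i+D_i+\sqrt{S_i}\ge\Lambda_0b.\tag{5}$$

Let $P_0=\lceil225b^2\rceil$ and $P=\min\{t,P_0\}$, so that $\sqrt P\le16b$. Let $\nu$ be the earlier of round $t$ and the round of the $P_0$-th pull of an unlogged arm. This stopping rule does not refer to $\sigma$.

Let $\mathrm{Loss}(s)$ be the sum of the deficits of the items pulled in rounds $1,\dots,s$. For $c\in\{3,4,\infty\}$, let $T_j^{(c)}$ count the pulls of item $j$ in rounds $s\le\nu$ with $\mathrm{Loss}(s-1)\le cb$. Then
$$\sum_jT_j^{(\infty)}\le P,\qquad\sum_jd_jT_j^{(4)}\le4b+1\le5b.\tag{6}$$

**Step 3: swapping two items.** Let $i$ be good, let $g_j<g_i$, and let $n\ge1$ satisfy $(n-1)(g_i+d_j)^2\le1/\kappa$. We claim that
$$\mathbb P\big(T_i^{(3)}\ge n\big)\le4\,\mathbb P\big(T_j^{(c)}\ge n\big)+\zeta\tag{7}$$
holds for $c=\infty$, and also for $c=4$ if $(n-1)d_j\le b$.

Let $s$ be the first round in which one of the two items receives its $n$-th pull. If $T_i^{(3)}\ge n$, then $s\le\nu$ and $\mathrm{Loss}(s-1)\le3b$. If the item pulled in round $s$ is $j$, it follows that $T_j^{(c)}\ge n$.

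For the other case, fix $\sigma$. Let $E$ be the set of histories, up to the choice of $a_s$, in which $s\le\nu$, $\mathrm{Loss}(s-1)\le3b$, and round $s$ pulls item $i$. Let $\sigma'$ be $\sigma$ with the two items exchanged. Under $\sigma'$, a history in $E$ gives item $j$ its $n$-th pull in round $s\le\nu$, after a loss of at most $3b+(n-1)d_j$. So under $\sigma'$ it implies $T_j^{(c)}\ge n$.

A history in $E$ contains at most $2(n-1)$ rewards from the two arms. Put $h=g_i-g_j\le g_i+d_j$. Under $\sigma$, the log-likelihood ratio of $\sigma$ to $\sigma'$ gains a term $h\xi+h^2/2$ with each such reward, where the $\xi$ are independent standard normal variables.

The total drift is at most $(n-1)h^2\le1/\kappa\le1/2$. By (2), the log-likelihood ratio exceeds $1$ within these terms with probability at most $e^{-\kappa/16}=\zeta$. For $n=1$ it is zero. Thus $\mathbb P_\sigma(E)\le e\,\mathbb P_{\sigma'}(E)+\zeta$. Since $\sigma'$ is also uniform and $1+e\le4$, averaging over $\sigma$ proves (7).

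For good $i$, define
$$y_i=g_i^2\,\mathbb E\min\{T_i^{(3)},g_i^{-2}\},\qquad z_i=(y_i-\zeta)_+ .$$
Let $0<a\le1/(\kappa(g_i+d_j)^2)$. Then $a\le g_i^{-2}$, so $\mathbb E\min\{T_i^{(3)},a\}\ge ay_i$. Write this expectation as $\int_0^a\mathbb P(T_i^{(3)}>v)\,dv$, and apply (7) with $n=\lfloor v\rfloor+1$. We obtain
$$az_i\le4\,\mathbb ET_j^{(c)}\tag{8}$$
for $c=\infty$, and also for $c=4$ if $ad_j\le b$.

**Step 4: the good items earn little.** Let $G=\sum_{i\text{ good}}g_iT_i^{(3)}$. If $G\ge b$, then either some count $T_i^{(3)}$ exceeds $g_i^{-2}$, or the sum with all counts truncated at these values is at least $b$. Markov's inequality gives
$$\mathbb P(G\ge b)\le\sum_{i\text{ good}}y_iw_i\le0.02+\sum_{i\text{ good}}z_iw_i,\qquad w_i:=1+\frac1{bg_i}.\tag{9}$$
The second inequality uses $w_i\le2/\varepsilon$.

We will use two facts. First, $\sum_i1/m_i\le1+\log K\le\kappa$. Second, for the unlogged class,
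$$S_i=\frac1{g_i^2}+\frac1{m_i}\sum_{j:\,g_j<g_i}\frac1{(g_i+d_j)^2},$$
so that $w_i\le1+\sqrt{S_i}/b$. We split the good items into two groups.

*Items with $S_i\ge Q^2P$.* These need too many pulls to find. Sum (8) over $j$, with $a=1/(\kappa(g_i+d_j)^2)$ and $c=\infty$. By (6),
$$z_i\big(S_i-g_i^{-2}\big)\le4\kappa P/m_i .$$
Also $\sum_iz_ig_i^{-2}\le\sum_i\mathbb ET_i^{(3)}\le P$. Hence $\sum_iz_iS_i\le5\kappa^2P$. For items in this group,
$$w_i\le17\sqrt{S_i/P}\le\frac{17S_i}{QP}.$$
So they contribute at most $85\kappa^2/Q\le0.04$ to (9).

*Items with $S_i<Q^2P$.* These need too large a loss to find. Here $xS_i\le Q^2b$ and $1/g_i\le\sqrt{S_i}\le16Qb$. So $w_i\le17Q$, and (5) gives $D_i\ge\Lambda_0b/2$.

Take $a=1/(4Q(g_i+d_j)^2)$. Then $ad_j\le1/(16Qg_i)\le b$, so (8) holds with $c=4$. Multiply it by $d_j$, sum over $j$, and use (6):
$$\frac{z_im_iD_i}{4Q}\le20b,\qquad\text{so}\qquad z_i\le\frac{160Q}{\Lambda_0m_i}.$$
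These items contribute at most $2720Q^2\kappa/\Lambda_0\le0.03$ to (9).

Altogether, $\mathbb P(G\ge b)\le0.1$.

**Step 5: removing the loss truncation.** Suppose that $G<b$ and the run is safe. Assume there is a first round $s\le\nu$ with $\mathrm{Loss}(s)>3b$. All pulls of items up to that round are counted in $T^{(3)}$. So good items have gained less than $b$, and all other arms have gained at most $xs\le b$. The net loss then exceeds $b\ge\varepsilon s$, which contradicts safety.

Hence $T_i^{(3)}=T_i^{(\infty)}$ for all $i$. Consequently the event
$$\mathcal A=\Big\{\sum_{s\le\nu}(\mu_{a_s}-\mu_0)<2b\Big\}$$
has probability at least $0.9-2\delta$.

**Step 6: removing the pull truncation.** Fix $\sigma$, and lower every unlogged mean by $\theta=3b/P_0\le1/75$. The means remain in $[0,1]$. Consider the set of histories $\mathcal A\cap\{\nu<t\}$, with $\mathcal A$ still defined by the original means.

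Such a history contains $P_0$ pulls of unlogged arms. Under the lowered means, its net loss exceeds $\theta P_0-2b=b\ge\varepsilon\nu$, so it is unsafe. This set of histories therefore has probability at most $2\delta$ under the lowered means.

The Kullback–Leibler divergence between the two laws of the history up to $\nu$ is at most $P_0\theta^2/2\le1/50$. By Pinsker's inequality, the set has probability at most $2\delta+0.1$ under the original means.

Average over $\sigma$ and combine with Step 5. With probability at least $0.8-4\delta\ge1/2$, the event $\mathcal A$ holds and $\nu=t$. In that case
$$R_T\ge R_t\ge\Delta_0t-2xt\ge\Delta_0t/2 .$$
Some fixed permutation achieves at least this probability, which proves the theorem. ∎
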